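# From Convex to Weakly Convex Programming: A Direct-Sum Theorem for Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary point of an $l$-weakly convex function with initial gap $\Delta$ can be approximated to accuracy $\epsilon$ by solving $O(\mathcal T)$ convex problems in succession, where $\mathcal T=l\Delta/\epsilon^2$. We prove a converse. Take any random Lipschitz convex function for which a prescribed decrease in value costs $Q$ calls to an oracle that reports exact values and is otherwise arbitrary. From $T$ independent copies we build a weakly convex function with $\mathcal T=O(T)$ on which every randomized method needs $\Omega(TQ)$ calls. No chain structure is assumed. If the convex function is unlikely to be large at any fixed point, the construction adds only $O(\log T\log(QT))$ variables. Otherwise a random embedding is applied first.

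As the main application, consider $l$-weakly convex functions on $\mathbb R^n$ whose gradients are Hölder continuous with exponent $\nu\in[0,1]$ and constant $H$. We show that their complexity is $\mathcal T\min\{n,\mathcal N\}$ up to logarithmic factors, where $\mathcal N=(Hl^{-\nu}\epsilon^{\nu-1})^{2/(1+3\nu)}$. This holds when $\mathcal T$ is large and both $n$ and $\mathcal N$ exceed fixed powers of $\log\mathcal T$. The logarithmic factors disappear once $n\ge\mathcal N\log(n\mathcal T)$.

**Keywords:** nonconvex optimization, weak convexity, uniformly optimal methods, level methods, lower complexity bounds

**AMS subject classification:** 90C26, 90C25, 90C60, 68Q17

## 1 Introduction

The subject of this paper is the problem
$$f^*:=\inf_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f(0)-f^*\le\Delta$ and $f$ is *$l$-weakly convex*, meaning that $f+\frac l2\|\cdot\|^2$ is convex. A convex loss plus a nonconvex regularizer with $l$-Lipschitz gradient is the typical example. The smoothness of $f$ is measured by
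$$\|f'(y)-f'(x)\|\le H\|y-x\|^\nu\qquad\forall x,y,\tag{1.2}$$
with $\nu\in[0,1]$. For $\nu=0$ this means that any two subgradients differ by at most $H$.

We call $x$ an *$\epsilon$-solution* if some point within distance $\epsilon/l$ of $x$ has a subgradient of norm at most $\epsilon$. This is the usual notion of near-stationarity for weakly convex problems [6]. Every point with $\|f'(x)\|\le\epsilon$ qualifies, so our lower bounds also apply to the gradient norm.

If $f$ is convex, the accelerated prox-level (APL) method of Lan [15] minimizes it to accuracy $\delta$ over a compact convex set of diameter $D$ with
$$O\Big(1+(HD^{1+\nu}/\delta)^{\frac2{1+3\nu}}\Big)\tag{1.3}$$
oracle calls, without being given $H$ or $\nu$. This is optimal in high dimension [18, 11]. Ghadimi, Lan and Zhang [10] proposed a generic way to extend such uniformly optimal methods to nonconvex problems. For $\nu>0$ their methods reduce the gradient norm to $\epsilon$ in
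$$O\big(H^{1/\nu}\Delta/\epsilon^{(1+\nu)/\nu}\big)\tag{1.4}$$
iterations. (Their accuracy parameter refers to the squared norm.)

Bound (1.4) does not improve when the nonconvexity is mild. The proximal point method does improve, since it reduces (1.1) to $O(\mathcal T)$ convex problems, where
$$\mathcal T:=l\Delta/\epsilon^2.$$
This approach was developed in [4, 19, 16] for $\nu=1$, in [7] for $\nu=0$, and in [14] for Hölder gradients with unknown curvature. It pays the full convex price for every subproblem. Yet the subproblems all come from one function, and there may be far more of them than there are variables. One might therefore hope to share the work among them, for instance through the bundles or quasi-Newton matrices used in [10].

Lower bounds have so far been proved one class at a time. Carmon, Duchi, Hinder and Sidford [5] introduced chain constructions for smooth nonconvex problems. Zhou and Gu [20] obtained the order $\sqrt{Hl}\,\Delta/\epsilon^2$ for $\nu=1$ and linear-span methods. Other chains handle noisy gradients [1], minimax problems [17] and Goldstein stationarity [13]. These constructions multiply the length of an outer chain by the cost of a specially designed inner obstacle, and their dimension grows at least linearly with that length. We also recall a 2026 preprint, which we cannot cite precisely, that treats $\nu=0$ for deterministic methods in high dimension. We claim no priority for that case.

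In fixed dimension, Zhou, Liu and Suzuki [21] showed that the exponent of $\epsilon$ in (1.4) is optimal for $n\ge\lceil4+3/\nu\rceil$; see also [22]. Those results concern the regime in which gradient descent is optimal. Our question is whether the cost of a difficult convex problem must be paid $\mathcal T$ times over.

We obtain three results.

First, we prove a direct-sum theorem (Theorem 7). Its input is a distribution of Lipschitz convex functions on which one phase of a level method is hard for randomized algorithms. The oracle must return exact values, and the reason for the hardness is irrelevant. Its output is a sum of a convex and a smooth function that is as hard as $\Omega(\mathcal T)$ copies of the input. Under a concentration condition on the input, only polylogarithmically many variables are added. Direct-sum theorems are familiar for decision trees [12]. The difficulty here is that the copies must be joined into one weakly convex function that has no accessible stationary point and does not let a query probe several unsolved copies.

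Second, we determine the complexity of (1.1)–(1.2). Put
$$\mathcal N:=\Big(\frac{H}{l^\nu\epsilon^{1-\nu}}\Big)^{\frac2{1+3\nu}},$$
and assume, for a large absolute constant $C$, that
$$\mathcal T\ge C,\qquad\mathcal N\ge C\log^4\mathcal T,\qquad n\ge C\log^2\mathcal T.\tag{1.5}$$
By Theorem 9, the number of calls needed to find an $\epsilon$-solution lies between constant multiples of
$$\mathcal T\min\Big\{\mathcal N,\frac n{\log(n\mathcal T)}\Big\}\qquad\text{and}\qquad\mathcal T\min\{\mathcal N,\ n\log\mathcal N\}.\tag{1.6}$$
The upper bound follows from standard methods. The lower bound is the new part. It holds for every $\nu\in[0,1]$, every randomized method and every local oracle.

Third, the same theorem applies without change to other oracles. For smooth nonconvex problems with exact values and noisy or absent gradients, it gives a bound that is tight up to one logarithm in every dimension above a polylogarithmic threshold (Corollary 10).

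Section 2 states the reduction to convex problems. Section 3 proves the direct-sum theorem, and Section 4 applies it.

**Notation.** Norms are Euclidean unless marked otherwise, and $\mathcal B(x,R)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The *germ* of a function at a point is its restriction to an arbitrarily small neighborhood. An oracle is *local* if its answer depends only on the germ. For $w$ uniform on the unit sphere of $\mathbb R^m$ and fixed $\zeta$, we use the standard estimate [2]
$$\Pr\{|\langle w,\zeta\rangle|>s\|\zeta\|\}\le2e^{-ms^2/2}.\tag{1.7}$$

## 2 The generic framework

This section identifies the convex task whose cost is to be multiplied. Given a convex function $F$, a center $\bar x$ and numbers $R,\delta>0$, a *descent procedure* does one of two things:

- it returns a point $x$ with $F(x)\le F(\bar x)-\delta$; or
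- it correctly reports that $\min_{\mathcal B(\bar x,R)}F>F(\bar x)-2\delta$.

This is essentially one phase of a level method. Minimizing $F$ over the ball to accuracy $\delta$ is always enough.

> **Algorithm 1** (the generic framework)
>
> Input: $l$, $\epsilon$ and a descent procedure.
>
> 0. Set $R=\epsilon/(2l)$, $\delta=lR^2/4$, $x_0=0$ and $k=0$.
> 1. Apply the procedure to $F_k=f+\frac l2\|\cdot-x_k\|^2$ with center $x_k$.
> 2. If it returns a point, call that point $x_{k+1}$, increase $k$ by one and repeat Step 1. Otherwise output $x_k$.

This is a form of the inexact proximal point method. We include its short analysis for completeness.

**Theorem 1.** *Algorithm 1 outputs an $\epsilon$-solution after at most $1+16\mathcal T$ applications of the descent procedure.*

*Proof.* Every returned point lowers $f$ by at least $\delta=\epsilon^2/(16l)$, which gives the count. At termination, let $\hat x$ minimize $F_k+\frac l2\|\cdot-x_k\|^2$ over $\mathcal B(x_k,R)$. Then
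$$\tfrac l2\|\hat x-x_k\|^2\le F_k(x_k)-F_k(\hat x)<2\delta=\tfrac l2R^2.$$
So $\hat x$ is interior to the ball, and $2l(x_k-\hat x)\in\partial f(\hat x)$. This vector has norm at most $\epsilon$. ∎

## 3 The direct-sum theorem

We now show that the cost of the descent procedure cannot, in general, be shared among its applications.

### 3.1 Hard convex problems

Fix $R,\delta,G>0$. Let $h$ be a random $G$-Lipschitz convex function on $\mathbb R^d$ that always satisfies
$$h(0)=0,\qquad\min_{\mathcal B(0,R)}h\le-2\delta.\tag{3.1}$$
It comes with an oracle whose answer at $x$ contains $h(x)$. The rest of the answer is arbitrary. It may depend on the random parameters defining $h$ and on fresh randomness at each call. Two properties are relevant.

- For an integer $Q\ge1$, the function $h$ is *$Q$-hard* if every randomized method making $Q$ calls in $\mathcal B(0,20R)$ has probability at most $3/4$ of querying a point with $h(x)\le-\delta$.
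- The function $h$ is *$\eta$-dormant* if $\Pr\{h(x)>\delta\}\le\eta$ for every fixed $x\in\mathcal B(0,20R)$.

Dormancy can always be obtained by raising the dimension. Let $U$ be a uniformly random $d'\times d$ matrix with orthonormal columns, and consider $h(U^\top x)$. This function remains $Q$-hard even if the oracle discloses $U$. Since $h(U^\top x)\le G\sqrt d\,\|U^\top x\|_\infty$, estimate (1.7) shows that it is $\eta$-dormant when
$$d'\ge800\,d\,(GR/\delta)^2\log(2d/\eta).$$

Until Theorem 7 we use units in which $R=\delta=1$. Then $G\ge2$ by (3.1).

### 3.2 The construction

Let $T=2^J$. Draw independent copies $h_1,\dots,h_T$ of $h$, and let $x_b^*$ be the least-norm minimizer of $h_b$ over the unit ball. Independently of these and of each other, draw *keys* $w_0,\dots,w_T$ uniformly from the unit sphere of $\mathbb R^m$.

The variable $z$ consists of $x\in\mathbb R^d$ and $2J+2$ *registers* in $\mathbb R^m$. The variables of level $0$ are $\xi=(x,y,v_0)$, and those of level $k=1,\dots,J$ are $(u_k,v_k)$. The objective is
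$$f(z)=\Phi(\xi)+r(z).$$
Throughout, $\theta=1/64$ and $\Omega(\zeta)=\sqrt{1+\|\zeta\|^2}$.

**The convex term.** Consider the following $2T+2$ convex functions of $\xi$, called *pieces*: the constant $0$, the wall $W=2(G+9)(\Omega(\xi)-8)$, and, for $b=1,\dots,T$,
$$P_b=h_b(x)+8\langle w_{b-1},y\rangle-4,\qquad E_b=8\langle w_{b-1},y\rangle-\tfrac1{16}\langle w_b,v_0\rangle-\tfrac{11}2.\tag{3.2}$$
For $t\in\mathbb R^{2T+2}$, let $S(t)$ be the solution $s$ of
$$\sum_i\Big(1+\frac{t_i-s}\theta\Big)_+^{J+2}=1.\tag{3.3}$$
Define $\Phi$ by applying this soft maximum to the pieces. A piece is *active* at $\xi$ if its value is within $\theta$ of the largest one.

**The smooth term.** For a unit vector $w$, put
$$\tau(w,\zeta)=\langle w,\zeta\rangle-\tfrac12\Omega(\zeta).$$
As a function of $\zeta$, this is concave and $\frac32$-Lipschitz, and its Hessian has norm at most $\frac12$. Fix two nondecreasing $C^\infty$ functions as follows:

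- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\phi=0$ on $(-\infty,0]$, $\phi'\ge3$ on $[1,4]$, and $\phi$ equals a constant $\bar\phi$ on $[5,\infty)$.

Set $\rho_k=\max\{2^{3k/4},2^k/J\}$ for $0\le k\le J$. Set $M_0=17$ and, for $k\ge1$,
$$B_k=M_{k-1}+\bar\phi\rho_k,\qquad M_k=2B_k+\bar\phi\rho_k.$$

Repeated halving of $\{1,\dots,T\}$ gives the dyadic intervals. An interval $I$ has level $k$ if $|I|=2^k$. For $k\ge1$ its lower and upper halves are $I_-$ and $I_+$. Write $w_I=w_{\max I}$ and
$$\beta_I=\tau(w_I,v_k/\rho_k)\quad(k\ge0),\qquad\alpha_I=\tau(w_{I_-},u_k/\rho_k)\quad(k\ge1).$$
Starting from $r_{\{b\}}=\sqrt{\theta^2+64\|y-w_{b-1}\|^2}$, define recursively
$$\begin{aligned}
r_I^-&=r_{I_-}-\rho_k\,\chi(\beta_{I_-})\,\phi(\alpha_I+2),\\
r_I^+&=r_{I_+}-\rho_k\,\chi(\beta_{I_+})\,\phi(\beta_I+2)-B_k,\\
r_I&=(1-\chi(\alpha_I))\,r_I^-+\chi(\alpha_I)\,r_I^+-\rho_k\,\phi(\alpha_I).
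\end{aligned}\tag{3.4}$$
Thus $r_I$ involves only variables of level at most $k$. With $I_0=\{1,\dots,T\}$, let
$$r=r_{I_0}+\tfrac1{32}\Omega(v_0)+\sum_{k=1}^J\rho_k\big[\Omega(u_k/\rho_k)+\Omega(v_k/\rho_k)\big].\tag{3.5}$$

**The induced oracle.** At $z$, this oracle returns the germ of $r$, the list of active pieces with their affine parts, and one answer of the oracle of $h_b$ at $x$ for each active $P_b$.

Some comments may help in reading the construction. First, all copies of $h$ share the same variable $x$. The key $w_{b-1}$ lets a method raise $P_b$ above the other pieces. The piece $E_b$, which contains the next key, stays hidden below $P_b$ until $h_b$ has been decreased.

Second, (3.4) acts as a binary counter. The number $\alpha_I$ chooses a half of $I$, and $\beta_I>2$ records that $I$ is finished. All intervals of one level share two registers, which keeps the dimension small.

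Third, the induced oracle is at least as informative as the oracle of the same type for $f$. By Lemma 2 below and the chain rule, values, subgradients or germs of the $h_b$ yield a value, a subgradient or the germ of $f$. Unbiased gradient estimates for the $h_b$ yield one for $f$ with the same variance bound.

Hiding random directions behind flat cutoffs is an idea from [5], and masking distant queries by a norm appears in [8]. A recursive construction in fixed dimension is used in [22].

### 3.3 Analysis

We first estimate the regularity of the two terms.

**Lemma 2.** *The function $S$ is convex and twice continuously differentiable, and $\max_it_i\le S(t)\le\max_it_i+\theta$. Its gradient is a probability vector, and*
$$\|S'(t)-S'(\tilde t)\|_1\le CJ\|t-\tilde t\|_\infty.$$
*Deleting pieces that are inactive at $\xi$ does not change the germ of $\Phi$ at $\xi$.*

*Proof.* The left side of (3.3) is strictly decreasing in $s$ where it is positive. It is at least $1$ at $s=\max_it_i$ and vanishes at $s=\max_it_i+\theta$. This proves existence, uniqueness and the two bounds. An inactive piece contributes zero to (3.3) throughout a neighborhood, which proves the last assertion. The epigraph of $S$ is the set where the left side is at most $1$, so $S$ is convex. Differentiability follows from the implicit function theorem.

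Write $p=J+2$ and $a_i=(1+(t_i-S(t))/\theta)_+\le1$. Differentiating (3.3) gives $\partial_iS=a_i^{p-1}/\sum_ja_j^{p-1}$ and
$$\langle S''e,e\rangle=\frac{p-1}\theta\cdot\frac{\sum_ia_i^{p-2}(e_i-\langle S',e\rangle)^2}{\sum_ia_i^{p-1}}.$$
The last denominator is at least $1$. By Hölder's inequality, $\sum_ia_i^{p-2}\le(2T+2)^{2/p}\le4$. Hence $\langle S''e,e\rangle\le16p\|e\|_\infty^2/\theta$. Since $S''\succeq0$, this implies $\|S''e\|_1\le16p\|e\|_\infty/\theta$. ∎

**Lemma 3.** *For every realization, $\|r'\|\le CJ^2$, $\|r''\|\le C$ and $f(0)-\inf f\le CT$. Moreover, $r_I^+\le r_I^-$ everywhere.*

*Proof.* Let $A=8\|y\|+9$. We show by induction that $r_I-A\in[-M_k,0]$ at level $k$. For $k=0$ this follows from the triangle inequality. If it holds at level $k-1$, then
$$r_I^--A\in[-B_k,0],\qquad r_I^+-A\in[-2B_k,-B_k].$$
This proves it at level $k$, and also gives $0\le r_I^--r_I^+\le2B_k$. Since $M_k=2M_{k-1}+3\bar\phi\rho_k$ and $\sum_{k=1}^J\rho_k2^{-k}\le7$, we have $B_k\le M_k\le C2^k$.

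All pieces are nonpositive at the origin, so $\Phi(0)\le\theta$. Also $\Phi\ge0$, and the $\Omega$-terms in (3.5) are smallest at the origin. Therefore $f(0)-\inf f\le\theta+M_J\le CT$.

Let $D_k^1$ and $D_k^2$ be the suprema of $\|r_I'\|$ and $\|r_I''\|$ over intervals of level $k$. Both are at most $C$ for $k=0$. Because $\rho_k\le2\rho_{k-1}$, each factor $\chi(\cdot)$ or $\phi(\cdot)$ in (3.4) is bounded, has gradient at most $C/\rho_k$, and has Hessian at most $C/\rho_k^2$. The functions $r_{I_\pm}$ enter through a convex combination, so the product rule gives
$$D_k^1\le D_{k-1}^1+C+\frac{CB_k}{\rho_k},\qquad D_k^2\le D_{k-1}^2+\frac{C(1+D_{k-1}^1)}{\rho_k}+\frac{CB_k}{\rho_k^2}.$$
As $2^k/\rho_k=\min\{2^{k/4},J\}$, the first recursion yields $D_k^1\le C\min\{2^{k/4},J^2\}$. The increments in the second are then at most $C2^{-k/2}$, so $D_J^2\le C$. The $\Omega$-terms involve disjoint registers. They add at most $2J+1$ to the gradient bound and $1$ to the Hessian bound. ∎

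The next two lemmas locate the stationary points.

**Lemma 4.** *Let $a\ge0$ and $g=\Omega'(\zeta)-a\tau'(w,\zeta)$, with derivatives taken in $\zeta$. If $\|g\|\le1/4$, then $a<3$ and $\tau(w,\zeta)>-1$.*

*Proof.* Since $\langle\tau',w\rangle\ge1/2$, we have $-1/4\le\langle g,w\rangle\le1-a/2$, and so $a<3$.

Suppose that $\tau(w,\zeta)\le-1$. Then $\|\zeta\|\ge1/3$, because $\tau(w,0)=-1/2$ and $\tau$ is $\frac32$-Lipschitz. Concavity gives $\langle\tau',\zeta\rangle\le\tau(w,\zeta)+1/2<0$. Hence $\langle g,\zeta\rangle\ge\|\zeta\|^2/\Omega(\zeta)$, and $\|g\|\ge1/\sqrt{10}>1/4$, a contradiction. ∎

Call a realization *separated* if, for all distinct $b,j\in\{1,\dots,T\}$,
$$h_j(x_b^*)\le1,\qquad|\langle w_{j-1},w_{b-1}\rangle|\le\tfrac18.\tag{3.6}$$

**Lemma 5.** *In a separated realization, $\operatorname{dist}(0,\partial f(z))\le10^{-3}$ implies $\beta_{I_0}(z)>2$.*

*Proof.* Fix a subgradient at $z$ of norm at most $10^{-3}$. Call an interval $I$ of level $k$ *selected* if, after freezing the variables above level $k$ at their values in $z$, we have
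$$r_{I_0}=r_I-\kappa\chi(\beta_I)+\text{constant}$$
for some constant $\kappa\ge0$. The interval $I_0$ is selected. We prove by induction on $k$ that every selected interval has $\beta_I>2$ at $z$.

*Level $0$.* Let $I=\{b\}$, and suppose that $\beta_I\le2$. Put
$$\Psi=\Phi+r_{\{b\}}+\tfrac1{32}\Omega(v_0),\qquad a=\kappa\chi'(\beta_I(z))\ge0.$$
The $\xi$-component $g$ of our subgradient is a subgradient of the convex function $\Psi-a\tau(w_b,v_0)$.

We compare $\xi$ with $\xi^*=(x_b^*,w_{b-1},7w_b)$. This point has $\Omega(\xi^*)<8$, and $\tau(w_b,7w_b)\ge3>\beta_I$. Convexity therefore gives
$$\langle g,\xi-\xi^*\rangle\ge\Psi(\xi)-\Psi(\xi^*).\tag{3.7}$$
From $\Phi\ge E_b$ and $\langle w_{b-1},y\rangle+\|y-w_{b-1}\|\ge1$ we obtain
$$\Psi(\xi)\ge\tfrac52-\tfrac1{16}\beta_I\ge\tfrac52-\tfrac18.$$
At $\xi^*$ we have $E_b=\frac52-\frac7{16}>2\ge P_b$, and all other pieces are nonpositive by (3.6). Hence
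$$\Psi(\xi^*)\le\tfrac52-\tfrac1{16}\tau(w_b,7w_b)+2\theta\le\tfrac52-\tfrac5{32}.$$
If $\|\xi\|\le20$, then (3.7) gives $\|g\|\ge1/(32\cdot28)>10^{-3}$. If $\|\xi\|>20$, then $\Psi(\xi)\ge W(\xi)\ge22(\|\xi\|-8)$, and (3.7) gives $\|g\|\ge1$. Both are impossible.

*Level $k\ge1$.* The gradient of $f$ in $u_k$ has the form of Lemma 4, with $\zeta=u_k/\rho_k$, $w=w_{I_-}$ and
$$a=\phi'(\alpha_I)+(1-\chi(\alpha_I))\chi(\beta_{I_-})\phi'(\alpha_I+2)+\chi'(\alpha_I)\frac{r_I^--r_I^+}{\rho_k}.$$
All three terms are nonnegative, the last by Lemma 3. So $a<3$ and $\alpha_I>-1$.

The first term excludes $\alpha_I\in[1,2]$. If $\alpha_I<1$, then $I_-$ is selected by (3.4), and $\chi(\beta_{I_-})=1$ by induction. The second term is then at least $3$, which is impossible. Thus $\alpha_I>2$. It follows that $I_+$ is selected and $\chi(\beta_{I_+})=1$.

The gradient in $v_k$ now also has the form of Lemma 4, with $\zeta=v_k/\rho_k$, $w=w_I$ and
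$$a=\phi'(\beta_I+2)+\kappa\chi'(\beta_I)/\rho_k.$$
Hence $\beta_I>-1$ and $\phi'(\beta_I+2)<3$, which force $\beta_I>2$. ∎

It remains to control what the oracle reveals. Say that $z$ is *regular for stage $b$* if both of the following hold:

1. $|\langle w_j,\zeta\rangle|\le\|\zeta\|/160$ for all $j\ge b$ and every register $\zeta$ of $z$;
2. if $\|\xi\|\le20$, then $h_j(x)\le1$ for all $j>b$.

Say that $z$ *ends stage $b$* if $\|\xi\|\le20$ and $h_b(x)\le-1$.

**Lemma 6.** *There is a rule that computes the answer of the induced oracle at every point regular for stage $b$. It uses $w_0,\dots,w_{b-1}$, the oracles of $h_1,\dots,h_{b-1}$, and at most one call to the oracle of $h_b$, made in $\mathcal B(0,20)$. It uses $w_b$ only if the point ends stage $b$, and it uses no other data.*

*Proof.* Every piece other than $W$ is at most $(G+9)\|\xi\|$. So for $\|\xi\|>20$ only $W$ is active.

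Let $\|\xi\|\le20$. For $j>b$, regularity gives $P_j,E_j\le-2$, so these pieces are inactive. If $h_b(x)>-1$, then
$$E_b-P_b=-\tfrac32-\tfrac1{16}\langle w_b,v_0\rangle-h_b(x)<-\tfrac12+\tfrac1{128},$$
so $E_b$ is inactive as well. The remaining pieces involve only the permitted data.

We turn to $r$. Every test $\tau(w_j,\cdot)$ with $j\ge b$ is negative near $z$. We show by induction on the level that $w_0,\dots,w_{b-1}$ determine the germ of $r_I$ whenever $\min I\le b$. This is clear at level $0$. At higher levels there are two cases.

- If $\max I_-\ge b$, then $\alpha_I$ and $\beta_{I_-}$ are negative, and $r_I=r_{I_-}$ near $z$.
- If $\max I_-<b$, then $w_{I_-}$ is available and the induction hypothesis covers both halves. The only other key in (3.4) is $w_I=w_{I_+}$, which occurs in $\chi(\beta_{I_+})\phi(\beta_I+2)$. Either this key is available or this product vanishes near $z$.

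Taking $I=I_0$ completes the proof. ∎

We can now state the main result. To restore the units, apply the construction to $h(R\,\cdot)/\delta$ and replace the resulting $f$ by $\delta f(\cdot/R)$.

**Theorem 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $T=2^J$ with $J\ge8$. Let $h$ be a random $G$-Lipschitz convex function on $\mathbb R^d$ as in Section 3.1 that is $Q$-hard and $\eta$-dormant, where $\eta\le1/(100QT^2)$. If*
$$n\ge d+C_0J\log(QT),$$
*then the construction yields a random function $f=\Phi+r$ on $\mathbb R^n$ for which the following hold.*

*a) The function $\Phi$ is convex and $C_0G$-Lipschitz. If $h$ always has an $L$-Lipschitz gradient, then $\Phi'$ is $(L+C_0JG^2/\delta)$-Lipschitz.*

*b) The function $r$ is infinitely differentiable, and*
$$\|r''\|\le C_0\delta/R^2,\qquad\|r'\|\le C_0J^2\delta/R,\qquad f(0)-\inf f\le C_0T\delta.$$

*c) Let a randomized method make fewer than $TQ/8$ calls to the induced oracle, anywhere in $\mathbb R^n$. With probability at least $9/10$, every point $\hat z$ within distance $R$ of its output has $\operatorname{dist}(0,\partial f(\hat z))>10^{-3}\delta/R$.*

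*Proof.* We may take $R=\delta=1$. Let $m=\lceil C\log(QT)\rceil$ with $C$ large, and let $f$ ignore any surplus coordinates.

For part a), convexity follows from Lemma 2. Every piece is $11G$-Lipschitz, and hence so is $\Phi$. In the smooth case every piece has an $(L+11G)$-Lipschitz gradient, and $\Phi'$ is a convex combination of these gradients. By Lemma 2, the vector of weights is $CJG$-Lipschitz into $\ell_1$. The stated bound follows. Part b) is Lemma 3.

For part c), treat the output as one more query, repeated forever. Consider a simulated run that starts in stage $1$. In stage $b$ it answers every query, regular or not, by the rule of Lemma 6. After a query that ends stage $b$, it moves to stage $b+1$. It stops if stage $T$ ends. With shared randomness, the simulated and real runs make the same queries up to and including the first irregular one. We bound the probabilities of three events.

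*An irregular query.* In the simulated run, the event that a given query is made in stage $b$, together with that query, is independent of $(w_j)_{j\ge b}$ and $(h_j)_{j>b}$. By (1.7) and dormancy, one of the first $TQ/8$ queries is irregular with probability at most
$$\frac{TQ}8\Big(T\eta+2T(2J+2)e^{-m/51200}\Big).$$

*An early finish.* At the start of stage $b$, the function $h_b$ is independent of the past. The method and the simulator together then form a method for $h_b$ that makes at most one call per query, always in $\mathcal B(0,20)$. Call a stage *long* if it never starts or lasts more than $Q$ queries. By $Q$-hardness, each stage is long with conditional probability at least $1/4$, given the earlier stages. The number of long stages thus dominates a binomial variable with parameters $T$ and $1/4$. By Hoeffding's inequality, it is below $T/8$ with probability at most $e^{-T/32}\le e^{-8}$. Otherwise stage $T$ has not ended after $TQ/8$ queries.

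*Failure of separation.* By independence, (3.6) fails with probability at most $T^2(\eta+2e^{-m/128})$.

For our choices of $m$ and $\eta$, these probabilities sum to less than $1/10$. If none of the three events occurs, the real output is regular for some stage $b\le T$. Then $\beta_{I_0}<0$ at the output. Since $\rho_J\ge1$, we have $\beta_{I_0}<3/2$ within distance $1$ of it. Lemma 5 finishes the proof. ∎

To apply the theorem with given $l$, $\epsilon$ and $\Delta$, choose
$$R=10^3C_0\epsilon/l,\qquad\delta=10^3\epsilon R,\qquad T=\max\{2^J:\ C_02^J\delta\le\Delta\}.\tag{3.8}$$
If $\mathcal T\ge C$, then $J\ge8$ and $c\mathcal T\le T\le\mathcal T$. The function $f$ is $l$-weakly convex with gap at most $\Delta$, and finding an $\epsilon$-solution requires $c\mathcal TQ$ calls. Up to absolute constants, $R$ and $\delta$ are the radius and the decrease used in Algorithm 1. In this sense Theorem 7 is a converse of Theorem 1.

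## 4 Applications

Each application needs only a convex lower bound.

### 4.1 Hölder continuous gradients

The next lemma combines the random-sign functions of [18, 3] with local smoothing as in [11]. We add random offsets so that the smoothed function remains hard for randomized methods in dimension $K$.

**Lemma 8.** *Let $K$ be a positive multiple of $8$, and let $R=\delta=1$. There is a random convex function $h$ on $\mathbb R^K$ satisfying (3.1) that is $(K/8)$-hard for an oracle revealing its germ. It is $3\sqrt K$-Lipschitz with respect to $\|\cdot\|_\infty$, and its gradient is $36K^2$-Lipschitz in the Euclidean norm.*

*Proof.* Draw signs $s_i\in\{-1,1\}$ and offsets $o_i\in[0,1]$ independently and uniformly. Put $t_i(x)=6\sqrt K\,s_ix_i-o_i$ and $g=\max_it_i$. Define
$$\tilde g(x)=\max\Big\{\sum_ip_it_i(x)-\frac{\|p\|^2}{4K}:\ p\ge0,\ \sum_ip_i=1\Big\},\qquad h=\frac{\tilde g-\tilde g(0)}2.$$
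As a function of $t$, this maximum is $1$-Lipschitz in $\|\cdot\|_\infty$ and has a $2K$-Lipschitz gradient. The two regularity bounds follow.

We have $g-\frac14\le\tilde g\le g$ and $-\frac54\le\tilde g(0)\le0$. Hence $h(-s/\sqrt K)\le-2$, which proves (3.1). Moreover, $h(x)\le-1$ implies $g(x)<-1$, and the latter implies $s_ix_i<0$ for every $i$.

Call index $i$ *exposed* at $x$ if $t_i(x)\ge g(x)-1/K$. Let the oracle return the constant $\tilde g(0)$ and the triples $(i,s_i,o_i)$ of all exposed indices. By the optimality conditions, $p_i>0$ only if $t_i\ge g-1/(2K)$. So the answer determines the germ of $h$. The constant $\tilde g(0)$ is itself determined by the triples exposed at the origin. A method making $Q=K/8$ calls can therefore be simulated by one that receives only triples and makes $Q+1$ queries, the first at the origin.

Fix the randomness of this method. For each $i$, consider also its run with $t_i$ deleted, and let $g_{-i}=\max_{j\ne i}t_j$. That run is independent of $(s_i,o_i)$. Its queries agree with the real ones up to and including the first query at which $i$ is exposed. At that query, either $t_i>g_{-i}$ or $t_i\in[g_{-i}-1/K,\,g_{-i}]$.

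Let $\mathcal E_i$ be the event that $i$ is exposed in one of the first $Q$ queries. In those queries, the first alternative can occur for at most $Q$ indices. For each $i$, the second has probability at most $Q/K$, since $o_i$ is uniform. Thus $\sum_i\Pr(\mathcal E_i)\le2Q$, and some $i$ has $\Pr(\mathcal E_i)\le1/4$.

Suppose that the method succeeds and $\mathcal E_i$ fails. Then all $Q+1$ queries agree in the two runs, and $g=g_{-i}$ at the first $Q$ of them. So the first query with $g_{-i}<-1$ also has $g<-1$, and hence $s_ix_i<0$. That query is determined by the run without $t_i$, which is independent of $s_i$. This event therefore has probability at most $1/2$, and the total success probability is at most $3/4$. ∎

**Theorem 9.** *Let $\nu\in[0,1]$, and suppose that (1.5) holds with a sufficiently large absolute constant. Consider the $l$-weakly convex functions on $\mathbb R^n$ that satisfy (1.2) and $f(0)-f^*\le\Delta$.*

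*a) With a suitable deterministic descent procedure, Algorithm 1 finds an $\epsilon$-solution in at most $C\mathcal T\min\{\mathcal N,n\log\mathcal N\}$ first-order calls. The bound $C\mathcal T\mathcal N$ is attained without knowledge of $H$, $\nu$ or $\Delta$.*

*b) Let a randomized method make at most $c\mathcal T\min\{\mathcal N,n/\log(n\mathcal T)\}$ calls to a local oracle. There is a function in the class on which it finds an $\epsilon$-solution with probability at most $1/10$. This function is the sum of a smooth convex function and a function with $l$-Lipschitz gradient.*

*Proof.* For part a), take $R$ and $\delta$ from Algorithm 1. On $\mathcal B(x_k,R)$, the function $F_k$ satisfies (1.2) with constant $H+l(2R)^{1-\nu}\le2H$, because $\mathcal N\ge1$. Also $HR^{1+\nu}/\delta\le8\mathcal N^{(1+3\nu)/2}$. By (1.3), the APL method is a descent procedure with cost $O(\mathcal N)$.

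The center-of-gravity method [18] minimizes a convex function of variation $V$ on a ball to accuracy $\delta$ in $O(n\log(2+V/\delta))$ calls. If $R\|F_k'(x_k)\|\ge\delta+2HR^{1+\nu}$, a single gradient step of length $R$ gives the required decrease. Otherwise $V\le C(\delta+HR^{1+\nu})$, and the cost is $O(n\log\mathcal N)$. Theorem 1 now gives part a).

For part b), choose $R,\delta,T$ by (3.8) and put $d=\lceil n/2\rceil$. Let $K$ be the largest multiple of $8$ not exceeding
$$c_1\min\{\mathcal N,\ n/\log(n\mathcal T)\},$$
where $c_1$ is a small absolute constant. The constant in (1.5) is chosen after $c_1$. It ensures that $K\ge8$, that $J^4\le c_1\mathcal N$, and that $n\ge d+C_0J\log(KT)$.

In units where $R=\delta=1$, take $h$ from Lemma 8 and replace it by $h(U^\top x)$. Here $U$ is a uniformly random $d\times K$ matrix with orthonormal columns, disclosed by the oracle. The new function is $Q$-hard with $Q=K/8$. It is at most $3\sqrt K\|U^\top x\|_\infty$, so by (1.7) it is $\eta$-dormant with
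$$\eta=2Ke^{-d/(7200K)}\le\frac1{100QT^2}$$
when $c_1$ is small. Thus Theorem 7 applies, and the induced oracle determines the germ of $f$.

It remains to check (1.2). Put $\bar K=\max\{K,J^4\}\le c_1\mathcal N$. By Theorem 7.a) and b), we have $\|f'\|\le C\bar K^{1/2}\delta/R$, and $f'$ is $C\bar K^2\delta/R^2$-Lipschitz. Since $\min\{a,b\}\le a^{1-\nu}b^\nu$, the Hölder constant of $f'$ is at most
$$C\bar K^{\frac{1+3\nu}2}\frac\delta{R^{1+\nu}}\le C(c_1\mathcal N)^{\frac{1+3\nu}2}l^\nu\epsilon^{1-\nu}\le C\sqrt{c_1}\,H\le H.$$
So every realization belongs to the class. By Theorem 7.c) and averaging, the method succeeds with probability at most $1/10$ on one of them. ∎

Three consequences deserve mention. First, under (1.5) and up to logarithms, the complexity is
$$\frac{l\Delta}{\epsilon^2}\min\Big\{n,\sqrt{\frac Hl}\Big\}\quad(\nu=1),\qquad\frac{l\Delta}{\epsilon^2}\min\Big\{n,\frac{H^2}{\epsilon^2}\Big\}\quad(\nu=0).$$
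If also $n\ge\mathcal N\log(n\mathcal T)$, then Algorithm 1 with the APL method is optimal up to an absolute constant at every smoothness level.

Second,bound (1.4) equals $\mathcal T\mathcal N^{(1+3\nu)/(2\nu)}$. Its power of $\mathcal N$ is at least $2$ and is unbounded as $\nu\to0$. For finding $\epsilon$-solutions in high dimension, the correct power is $1$ for every $\nu$.

Third, (1.5) allows $\mathcal T$ to be as large as $\exp(c\min\{n^{1/2},\mathcal N^{1/4}\})$. A run may thus be far longer than the time needed to learn any fixed $n\times n$ matrix. Even then, no stored bundle, quasi-Newton update or higher derivative lowers the worst-case cost per phase by more than logarithmic factors.

### 4.2 Exact values and noisy gradients

Suppose that the oracle returns $f(x)$ exactly, together with an unbiased estimate of $f'(x)$ whose variance is at most $\sigma^2$. The value $\sigma=\infty$ means that no estimate is given.

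**Corollary 10.** *Let $\mathcal T_L=L\Delta/\epsilon^2\ge C$, $n\ge C\log^2\mathcal T_L$ and $\sigma\ge C\epsilon$. Consider functions on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta$. Every randomized method that finds a point with $\|f'(x)\|\le\epsilon$ with probability at least $1/2$, for all such functions and oracles, needs at least*
$$c\,\frac{\mathcal T_L}{\log\mathcal T_L}\,\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}$$
*calls in the worst case.*

*Proof.* Use (3.8) with $l=cL/\log\mathcal T_L$, and let $d=\lceil n/2\rceil$. In units where $R=\delta=1$, take $h(x)=2\langle e,x\rangle$ with $e$ uniform on the unit sphere. Let the gradient estimate be $2e/p$ with probability $p=4\cdot10^6\epsilon^2/\sigma^2$, and zero otherwise. In the original units its variance is at most $\sigma^2$. If $\sigma=\infty$, set $p=0$ and omit the estimate.

Put $Q=\lfloor\min\{d/6400,1/(2p)\}\rfloor$. A nonzero estimate appears in $Q$ calls with probability at most $1/2$. In the run where all estimates are zero, the queries lie in the span of $Q$ adaptively chosen orthonormal vectors. By rotational invariance, the projection of $e$ onto this span has expected squared norm $Q/d$. Success within $\mathcal B(0,20)$ requires that norm to be at least $1/40$. By Markov's inequality, this has probability at most $1600Q/d\le1/4$. Hence $h$ is $Q$-hard.

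By (1.7), $h$ is $2e^{-d/3200}$-dormant. The assumption on $n$ gives both the required dormancy and the dimension condition of Theorem 7. The resulting $f'$ is $CJl$-Lipschitz, and $CJl\le L$ by the choice of $l$. Theorem 7.c) gives the bound. ∎

Gradient descent with finite differences needs $O(n\mathcal T_L)$ calls, and the stochastic gradient method needs $O(\mathcal T_L\sigma^2/\epsilon^2)$ calls [9]. The corollary is therefore tight up to the factor $\log\mathcal T_L$. In high dimension, the second bound was already known to be optimal without this loss [1].

## 5 Concluding remarks

We have shown that a distributional lower bound for one descent phase of a Lipschitz convex problem yields a lower bound for weakly convex problems that is larger by a factor of order $l\Delta/\epsilon^2$. The transfer works for any oracle that reports exact values. For dormant distributions it nearly preserves the dimension. Under (1.5), it follows that repeating an optimal convex method is optimal up to logarithms for every Hölder exponent, and up to constants in high dimension.

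Several questions remain. Theorem 7 does not cover noisy function values or convex lower bounds that hold only for deterministic methods. The two sides of (1.6) differ by logarithms when $n<\mathcal N\log(n\mathcal T)$. Finally, we do not determine the complexity in dimensions below $\log^2\mathcal T$.
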